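# Approximation Guarantees for Fictitious Play by Sampling Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Conitzer proved two guarantees for fictitious play in two-player games with utilities in $[0,1]$. If both players stop after $r$ rounds, their empirical strategies form an $(r+1)/(2r)$-equilibrium. If a player knows only that her opponent stops within $R$ rounds, the best guarantee available to her is $1-1/\Theta(\log R)$. We reprove both theorems in full by comparing the rounds from which the two players' actions are drawn. The first then follows from a symmetry, with no sum to evaluate. In the second, the linear program, its relaxation, and its dual are replaced by the fact that a nondecreasing counter passes a threshold at most once. This argument also improves the lower bound from $1-4/\ln R$ to $1-(\ln 4)/\ln R$, and we show that the constant $\ln 4$ is optimal.**

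## I. Introduction

In fictitious play [1], each player repeatedly best-responds to the empirical distribution of the other's past actions. These distributions approach equilibrium in zero-sum games [7], but not in all games [8]. Conitzer [2] determined what they guarantee in an arbitrary game after finitely many rounds. Our purpose is to simplify the proofs of his two theorems.

### A. Earlier proofs

The first theorem states that $r$ rounds yield an $(r+1)/(2r)$-equilibrium. (The limit $1/2$ cannot be beaten with supports of bounded size [4].) The proof in [2] rearranges a double sum of utilities. The simplest earlier proof that we know is the one outlined by Goldberg *et al.* [5, Section 1]: bound the suboptimality of each action by how long ago it was played, as in [2, Lemma 1], and average the resulting arithmetic progression.

The second theorem concerns an opponent whose number of rounds is unknown. The only earlier proof that we know is the original. It uses four lemmas to express the optimal guarantee as a linear program. For the lower bound, it relaxes this program using the monotonicity of the variables, takes the dual, proposes a dual solution, and estimates its value by an integral.

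### B. What is simplified

To play an empirical strategy is to draw a past round and repeat the action taken in it. We argue directly about the two rounds drawn.

1) For the first theorem, one conditioning and one symmetry replace the round-by-round bounds and their summation. The gain is modest: the earlier proof is already short, and ours rests on the same best-response inequalities.
2) For the second theorem, we use a different argument. The lower bound comes from a family of disjoint events. It needs no linear program, duality, monotonicity, or integral, and it gives the right constant.

The harmonic distribution in Section IV and player 1's utilities in our worst-case game are taken from [2]. Finding a good scale among the powers of two is a standard device, known as dyadic pigeonholing [9]. Dyadic scales also underlie the $O(1/\log n)$ error bound for selective prediction [3], [6]. No result from these papers is assumed below.

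## II. Definitions

We use the model of [2]. Players 1 and 2 have pure strategy sets $S$ and $T$, possibly infinite, and utilities $u_1,u_2:S\times T\to[0,1]$, extended to mixed strategies by expectation. The *suboptimality* of $\sigma$ against $\tau$ is $\sup_{s\in S}u_1(s,\tau)-u_1(\sigma,\tau)$, and likewise for player 2. A pair of strategies is an *$\epsilon$-equilibrium* if both suboptimalities are at most $\epsilon$.

Given actions $s_1,s_2,\ldots$ and $t_1,t_2,\ldots$, write $\sigma_k$ and $\tau_k$ for the empirical distributions of the first $k$ terms. The sequences form a *run* of fictitious play if, for every $k\ge1$, $s_{k+1}$ is a best response to $\tau_k$ and $t_{k+1}$ is a best response to $\sigma_k$. Initial actions and tie-breaking are arbitrary. As in [2], both players use the same run.

Throughout, $I$ is uniform on $\{1,\ldots,r\}$, and $J$ is a random positive integer independent of $I$. Player 1 plays $s_J$. Player 2 plays $t_I$, which has distribution $\tau_r$.

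## III. The guarantee when both players stop after the same round

*Theorem 1 (Conitzer):* For every run and every $r\ge1$, the pair $(\sigma_r,\tau_r)$ is an $(r+1)/(2r)$-equilibrium.

*Proof:* Let $J$ also be uniform on $\{1,\ldots,r\}$. Given $J=j$ and $I<j$, the action $t_I$ has distribution $\tau_{j-1}$, to which $s_j$ is a best response. So switching from $s_J$ to any fixed action has expected gain at most $0$ on the event $I<J$, and at most $1$ otherwise. Since $I$ and $J$ are interchangeable and tie with probability $1/r$, we have $\Pr(I\ge J)=1/2+1/(2r)$. The same argument applies to player 2. ■

A single game shows that this is tight and also supplies the lower bound of the next section. In the game $G_r$, each player names a positive integer. A player receives $1$ if her number exceeds the other's by at least $1$ and at most $r$, and receives $0$ otherwise.

No number wins against more than $\min(k,r)$ of the numbers $1,\ldots,k$, and $k+1$ wins against exactly that many. Hence $s_j=t_j=j$ is a run. In this run, the number $r+1$ earns $1$ against $\tau_r$, so the suboptimality of $s_J$ is exactly $1-w_r$, where

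$$w_r=\Pr(I<J\le I+r).\tag{1}$$

For $J$ uniform on $\{1,\ldots,r\}$, this suboptimality is $\Pr(I\ge J)$, which matches Theorem 1.

## IV. The guarantee when the opponent's last round is unknown

Now player 2 plays $\tau_r$ for some $1\le r\le R$. Player 1, knowing only $R$, draws a number of rounds $N$ and plays $\sigma_N$. Equivalently, she plays $s_J$, where

$$p_j=\Pr(J=j)=\sum_{n\ge j}\Pr(N=n)/n.$$

The distributions $p$ that she can obtain are exactly the nonincreasing ones: given such a $p$, take $\Pr(N=n)=n(p_n-p_{n+1})$. The *guarantee* of $p$ is the supremum of her suboptimality over all games, all runs, and all $r\le R$. Let $\epsilon^*(R)$ be the infimum of these guarantees.

For the upper bound, we reuse the conditioning in Theorem 1.

*Lemma 1:* Let $p_1=c$, let $p_j=c/(j-1)$ for $2\le j\le R+1$, and let $p_j=0$ otherwise, where $c=1/(1+\sum_{k=1}^R1/k)$. The guarantee of $p$ is at most $1-c$.

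*Proof:* Let $2\le j\le r+1$. Given $J=j$ and $I<j$, the action $s_j$ is a best response to the distribution $\tau_{j-1}$ of $t_I$. These $r$ events are disjoint, and each has probability $p_j(j-1)/r=c/r$. A deviation has expected gain at most $0$ on each of them, and at most $1$ on the remaining event, which has probability $1-c$. ■

For the lower bound, we show that no $J$ does well in all of the games $G_1,G_2,G_4,\ldots$

*Lemma 2:* For every distribution of $J$, we have $w_1+w_2+w_4+w_8+\cdots\le2$.

*Proof:* Start a counter at $1$. For $r=1,2,4,\ldots$ in turn, toss a fresh fair coin, independently of $J$, and add $r$ to the counter on heads. Just before the toss for $r$, the counter is uniform on $\{1,\ldots,r\}$, by binary expansion. By (1), this toss therefore takes the counter from below $J$ to at least $J$ with probability $w_r/2$. The counter never decreases, so these events are disjoint, and their probabilities sum to at most $1$. ■

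Together, the lemmas give Conitzer's second theorem, with a stronger lower bound than his $1-4/\ln R$.

*Theorem 2:* For $R\ge2$,

$$1-\frac{\ln4}{\ln R}\ \le\ \epsilon^*(R)\ \le\ 1-\frac1{2+\ln R},$$

and the distribution in Lemma 1 achieves the upper bound. In particular, $\epsilon^*(R)=1-1/\Theta(\log R)$.

*Proof:* The distribution in Lemma 1 is nonincreasing, and $c\ge1/(2+\ln R)$. For the lower bound, fix any $p$. More than $\log_2R$ of the numbers $1,2,4,\ldots$ are at most $R$. By Lemma 2, one of them has $w_r\le2/\log_2R=(\ln4)/\ln R$. In $G_r$, player 1's suboptimality against $\tau_r$ is $1-w_r$. ■

The lower bound does not depend on ties or on infinite games. To remove ties, multiply the utilities of $G_r$ by $1-\delta$, and give a bonus of $\delta(1-1/a)$ to a player who names $a$ against $a-1$. Then $k+1$ is the unique best response to the uniform distribution on $\{1,\ldots,k\}$, and suboptimalities change by at most $2\delta$. To make the game finite, allow only numbers up to some $M>r$. The first $M$ rounds are unaffected, so the suboptimality changes by at most $\Pr(J>M)$. Both errors can be made arbitrarily small.

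## V. The constant in the lower bound is optimal

The proofs of both theorems are now complete. This section shows that the counter argument loses nothing to first order. We need the fact that $G_r$ is the worst game against $\tau_r$, which is the content of [2, Lemmas 1–4].

*Lemma 3:* In every game and every run, the suboptimality of $s_J$ against $\tau_r$ is at most $1-w_r$.

*Proof:* By linearity, we may take $J$ to be a constant $k+1$, with $k\ge0$. Counting the values of $I$ in (1) gives

$$w_r=\max\{0,\ 1-|k-r|/r\}.\tag{2}$$

For any $s\in S$, the differences $u_1(s,t_i)-u_1(s_{k+1},t_i)$ lie in $[-1,1]$, and the first $k$ of them have sum at most $0$. So the first $r$ have sum at most $\min\{r,|k-r|\}=r(1-w_r)$. ■

The guarantee of $p$ is thus exactly $1-\min_{r\le R}w_r$. Each $w_r$ is linear in $p$, so this also recovers the linear programming characterization in [2].

*Theorem 3:* For $R\ge2$, we have $\epsilon^*(R)\le1-(\ln4)/(5+\ln R)$. Consequently,

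$$\epsilon^*(R)=1-\frac{\ln4}{\ln R}+O\!\left(\frac1{(\ln R)^2}\right).$$

*Proof:* Let $p_1=p_2=2/Z$, let $p_{k+1}=1/(kZ)$ for $2\le k\le2R$, and let all other $p_j$ be $0$. This sequence is nonincreasing, and it sums to $1$ for $Z=3+\sum_{k=1}^{2R}1/k\le5+\ln R$. For $r\le R$, averaging (2) gives

$$\begin{aligned}
Zw_r&=\frac1r+\sum_{k=1}^{r}\frac1k\cdot\frac kr+\sum_{k=r+1}^{2r}\frac1k\left(2-\frac kr\right)\\
&=\frac1r+\sum_{k=r+1}^{2r}\frac2k\ =\ \sum_{k=r}^{2r-1}\frac2k\ \ge\ \int_r^{2r}\frac{2\,dx}{x}\ =\ \ln4.
\end{aligned}$$

Lemma 3 gives the first claim. The second follows by combining it with the lower bound in Theorem 2. ■

## VI. Conclusions

Both of Conitzer's upper bounds come from one observation: a player is best-responding when, conditionally, her opponent's round is uniform over the rounds before her own. With a common number of rounds, symmetry gives the probability of this event. With an unknown number, the counter argument shows that her utilities in the games $G_1,G_2,G_4,\ldots$ total at most $2$. Dividing this total among the roughly $\log_2R$ available scales gives the optimal guarantee to first order.

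## References

[1] G. W. Brown. Iterative solution of games by fictitious play. In T. C. Koopmans, editor, *Activity Analysis of Production and Allocation*. Wiley, 1951.

[2] V. Conitzer. Approximation guarantees for fictitious play. In *Proceedings of the 47th Annual Allerton Conference on Communication, Control, and Computing*, 2009.

[3] A. Drucker. High-confidence predictions under adversarial uncertainty. arXiv:1101.4446, 2011.

[4] T. Feder, H. Nazerzadeh, and A. Saberi. Approximating Nash equilibria using small-support strategies. In *Proceedings of the ACM Conference on Electronic Commerce (EC)*, pages 352–354, 2007.

[5] P. W. Goldberg, R. Savani, T. B. Sørensen, and C. Ventre. On the approximation performance of fictitious play in finite games. arXiv:1103.1040, 2011.

[6] M. Qiao and G. Valiant. A theory of selective prediction. arXiv:1902.04256, 2019.

[7] J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54:296–301, 1951.

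[8] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press, 1964.

[9] T. Tao. Exploring the toolkit of Jean Bourgain. arXiv:2009.06736, 2020.
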